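\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}

\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Continuum Limits of Higher-Order Quadratic Variational Problems
with Nabla Derivatives on Finite Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the variational problem of order $r\ge2$ with shifted nabla derivatives on finite time scales that fill an interval. For Lagrangians that are quadratic in the derivatives and coercive in the two highest ones, every $\Gamma$-limit consists of the classical functional, an extra term $\int\theta\,(y')^2\,dm$, a constraint $y'=0$ on a closed set $K$, and point terms at the isolated points of $K$. The set $K$ and the measure $m$ are determined by the $(r-1)$th nabla derivative of the graininess, and the limit is classical exactly when this derivative tends to zero in $L^2$. All pairs $(K,m)$ occur, and for $r=2,3$ we obtain the exact list of limits. As an application, the minimizers of one fixed rest-to-rest problem converge, along suitable time scales, to any prescribed continuous nondecreasing function with the given end values.
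\end{abstract}

\end{frontmatter}


\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP} treats differential and difference problems in a single language. Its variational branch starts with Bohner \cite{Bohner}. Problems of higher order were taken up by Ferreira and Torres \cite{FT} for delta derivatives and by Martins and Torres \cite{MT} for nabla derivatives. The latter paper considers the problem
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}[y]=\int_{\sigma^{r-1}(a)}^{b}
L\bigl(t,y^{\rho^r},y^{\rho^{r-1}\nabla},\ldots,y^{\rho\nabla^{r-1}},y^{\nabla^r}\bigr)\nabla t
\longrightarrow\mathrm{extr},\\
y^{\nabla^i}(\sigma^{r-1}(a))=\alpha_i,\quad y^{\nabla^i}(b)=\beta_i,\qquad 0\le i\le r-1,
\end{gathered}
\end{equation}
and obtains the following necessary condition.

\begin{theorem}[\cite{MT}]
Let $r\ge2$, and let the time scale satisfy condition $(H)$: $\rho(t)=a_1t+a_0$ with $a_1>0$. If $L$ is sufficiently smooth and $[a,b]$ contains at least $2r+1$ points, then along every weak local extremizer of \eqref{P} of class $C^{2r}$,
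$$
\sum_{i=0}^r(-1)^i a_1^{-i(i-1)/2}L_{u_i}^{\nabla^i}=0\quad\text{on }[a,b]_{\kappa^{2r}}.
$$
\end{theorem}

On a real interval, \eqref{P} is the classical problem of order $r$. On a finite time scale it makes sense whether or not $(H)$ holds. We ask how the two cases are related: \emph{what does \eqref{P} converge to when finite time scales fill an interval?}

One would expect the classical problem, but the shifts stand in the way. If the steps are alternately $h$ and $2h$, then for $y(t)=t$ the quantity $y^{\rho\nabla}$ is alternately $2$ and $1/2$, however small $h$ is. We show that the answer is governed by one function of the graininess $\nu$, namely
$$
\xi=\nu^{\nabla^{r-1}}.
$$
For Lagrangians quadratic in the derivatives and coercive in the two highest ones (condition $(Q)$ below), we prove the following.
\begin{enumerate}
\item[(i)] Every limit imposes $y'=0$ on the closed set $K$ where the measures $\xi^2dt$ blow up. Off $K$, it adds a term $\int\theta\,(y')^2dm$ to the classical functional, where $m$ is the limit of $\xi^2dt$ and $\theta>0$ is explicit. This term is of first order, whatever $r$ is. The only other contributions sit at isolated points of $K$ (Theorem~\ref{thm:limit}).
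\item[(ii)] The limit is classical if and only if $\xi\to0$ in $L^2$. Sufficiency extends to a class of nonquadratic Lagrangians (Theorem~\ref{thm:classical}).
\item[(iii)] Every pair $(K,m)$ occurs, and for $r=2,3$ we list all limits (Theorem~\ref{thm:real}).
\item[(iv)] For a purely quadratic Lagrangian with rest-to-rest boundary data, every continuous nondecreasing function with the right end values is a uniform limit of minimizers (Corollary~\ref{cor:monotone}).
\end{enumerate}
For $r\ge3$, the time scales in (iii) and (iv) can be taken so close to uniform that the ratio of the longest step to the shortest tends to $1$. For $r\ge4$ we do not determine all the point terms that can occur. For $r\ge5$ we exhibit one that no sequence of measure terms can produce (Proposition~\ref{prop:exotic}).

We have not found this question in the literature. Ferreira, Malinowska and Torres \cite{FMT} dispense with $(H)$ by removing the shifts, which gives a different problem where these effects are absent (Remark~\ref{rem:unshifted}). Vanishing graininess has been studied for first-order control problems by Mogylova and Lavrova \cite{ML}. For $\Gamma$-limits of energies on uniform lattices see \cite{Braides}. Kreiss et al.\ \cite{Kreiss} showed that difference schemes on irregular grids may converge although their truncation error does not tend to zero. In our problem the inconsistency survives in the limit. The extra term resembles the ``strange term'' of Cioranescu and Murat \cite{CM}. The idea of describing all limits by possibly infinite measures comes from the relaxed Dirichlet problems of Dal Maso and Mosco \cite{DMM}. In those works the term is created by holes in the domain, while here it is created by the spacing of the points.

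Section~\ref{sec:pr} fixes notation and recalls the facts on $\Gamma$-convergence that we use. The results are in Section~\ref{sec:mr}. We analyse the shifted derivatives in \S\ref{sub:fl}, compute the limits in \S\ref{sub:lim}, and construct time scales with a prescribed limit in \S\ref{sub:real}.


\section{Preliminary results}
\label{sec:pr}

Throughout, $r\ge2$ and $s=r-1$. From here on, intervals are real intervals, ``open'' means open relative to $[0,1]$, and $H^j$ is the Sobolev space $W^{j,2}(0,1)$. We normalize \eqref{P} by $\sigma^{r-1}(a)=0$ and $b=1$.

\begin{definition}
A \emph{grid} is a finite time scale
$$
\mathbb{T}=\{t_{1-r}<\dots<t_0=0<\dots<t_N=1\},\qquad N>r.
$$
Its points are called \emph{nodes}. A sequence of grids $\mathbb{T}_n$, with graininess $\nu_n$, is \emph{fine} if $\max\nu_n\to0$. It is \emph{almost uniform} if, in addition, $\max\nu_n/\min\nu_n\to1$.
\end{definition}

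On a grid, $\rho(t_k)=t_{k-1}$ and $\nu(t_k)=t_k-t_{k-1}$ for $k>1-r$. We write $f^\rho=f\circ\rho$ and $f^\nabla=(f-f^\rho)/\nu$. Each of these two operations removes the first point of the domain of $f$. If $w$ is a word in the letters $\rho,\nabla$, then $f^w$ is obtained by applying the letters from left to right. Wherever the left-hand sides are defined,
\begin{equation}
\label{rules}
f^\rho=f-\nu f^\nabla,\qquad
(fg)^\nabla=f^\nabla g+f^\rho g^\nabla,\qquad
f^{\rho\nabla}=(1-\nu^\nabla)f^{\nabla\rho}.
\end{equation}
Iterating the product rule gives the Leibniz formula (cf.\ \cite{BP})
\begin{equation}
\label{leibniz}
(fg)^{\nabla^l}=\sum_{|w|=l}f^w\,g^{\nabla^{k(w)}},
\end{equation}
where $k(w)$ is the number of letters $\rho$ in $w$.

The arguments of $L$ in \eqref{P}, and the function $\xi=\nu^{\nabla^s}$, are defined at $t_1,\dots,t_N$. We identify a function $f$ on these nodes with the step function equal to $f(t_k)$ on $(t_{k-1},t_k]$. Nabla integrals then become Lebesgue integrals.

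The \emph{jet} of $y$ is $\mathbf{j}y=(y,y^\nabla,\dots,y^{\nabla^{s}})$ on a grid, and $\mathbf{j}y=(y,y',\dots,y^{(s)})$ for $y\in H^r$. Prescribing $\mathbf{j}y(t_k)$ is the same as prescribing $y(t_{k-s}),\dots,y(t_k)$. The integrand of \eqref{P} at $t_k$ involves only $y(t_{k-r}),\dots,y(t_k)$. Hence two functions with the same jet at a node can be glued there without changing the integrand on either side.

\begin{definition}
Let $(\mathbb{T}_n)$ be fine, $U$ open, and $f\in C(U)$. For functions $f_n$ defined at nodes of $\mathbb{T}_n$, we write \emph{$f_n\to f$ on $U$} if $f_n(t)-f(t^+)\to0$ uniformly for $t^+=\max\{t,0\}$ in compact subsets of $U$. We omit ``on $U$'' when $U=[0,1]$.
\end{definition}

If $f_n\to f$ on $U$, then also $f_n^\rho\to f$ on $U$.

Functionals $F_n$ \emph{$\Gamma$-converge} to $F$ if $\liminf F_n[y_n]\ge F[y]$ whenever $y_n\to y$, and every $y$ has a \emph{recovery sequence} $y_n\to y$ with $F_n[y_n]\to F[y]$. By a \emph{quadratic form} we mean a nonnegative quadratic form on a linear subspace, extended by $+\infty$ outside it.

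\begin{theorem}[{\cite[Chapters 5, 6, 8, 10, 11]{DM}}]
\label{thm:gamma}
For functionals from $C[0,1]$ to $[0,\infty]$ the following holds.
\begin{enumerate}
\item Every sequence has a $\Gamma$-convergent subsequence, and $\Gamma$-limits are lower semicontinuous.
\item A $\Gamma$-limit of quadratic forms is a quadratic form.
\item An increasing sequence of lower semicontinuous functionals $\Gamma$-converges to its supremum.
\item If $\Psi\ge0$ has compact sublevel sets, then $\Gamma$-convergence is induced by a metric on the set of lower semicontinuous functionals $F\ge\Psi$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{Ioffe}]
\label{thm:ioffe}
Let $L(z,u)$ be continuous, nonnegative, and convex in $u$. If $z_n\to z$ strongly and $u_n\rightharpoonup u$ weakly in $L^2$, then $\int_0^1L(z,u)\,dt\le\liminf\int_0^1L(z_n,u_n)\,dt$.
\end{theorem}


\section{Main results}
\label{sec:mr}

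Let $(\mathbb{T}_n)$ be fine and put $\xi_n=\nu_n^{\nabla^s}$. We denote by $\mathcal{L}_n$ the functional of \eqref{P} on $\mathbb{T}_n$, and by $(P_n)$ the problem of minimizing it subject to $\mathbf{j}y(0)=\alpha$, $\mathbf{j}y(1)=\beta$. The classical functional on $C[0,1]$ is
$$
\mathcal{L}_\infty[y]=\int_0^1L(t,y,y',\dots,y^{(r)})\,dt\quad\text{for }y\in H^r,
$$
and $+\infty$ otherwise. The classical problem with the same boundary data is $(P_\infty)$. We use two conditions on the Lagrangian. In both, $\lambda$ and $C$ are positive constants.
\begin{description}
\item[$(Q)$] $L=\langle A(t)u,u\rangle+G(t,u_0)$ with $u=(u_1,\dots,u_r)$, where the symmetric matrix $A$ and the function $G$ are continuous, and
$$
\langle A(t)u,u\rangle\ge\lambda(u_{r-1}^2+u_r^2),\qquad G(t,u_0)\ge-C(1+|u_0|).
$$
\item[$(R)$] $L$ is continuous and convex in $u_r$, and for some continuous $\Phi$,
$$
\lambda u_r^2-C(1+|u_0|)\le L\le\Phi(u_0,\dots,u_{r-2})\,(1+u_{r-1}^2+u_r^2).
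$$
\end{description}
Condition $(Q)$ implies $(R)$. Under $(Q)$ we put
$$
\gamma=\frac{A_{sr}}{A_{rr}},\qquad \theta=A_{ss}-\frac{A_{sr}^2}{A_{rr}}\ge\lambda .
$$
The model case is $L=u_{r-1}^2+u_r^2$, for which $\theta=1$.

\begin{definition}
Let $K\subset[0,1]$ be closed, and let $m$ be a nonnegative, locally finite Borel measure on $\Omega=[0,1]\setminus K$. A fine sequence has \emph{defect} $(K,m)$ if
$$
\int_V\xi_n^2\,dt\to\infty\quad\text{and}\quad\int\phi\,\xi_n^2\,dt\to\int\phi\,dm
$$
for every open $V$ that meets $K$ and every $\phi\in C_c(\Omega)$.
\end{definition}

\begin{remark}
Every fine sequence has a subsequence with a defect. First arrange that $\int_V\xi_n^2\,dt$ converges in $[0,\infty]$ for all $V$ in a countable base, and let $\Omega$ be the union of those $V$ with a finite limit. Then use weak compactness of locally bounded measures on $\Omega$. The defect depends on the grids and on $r$, but not on $L$.
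\end{remark}

We first prove three technical lemmas. None of them needs any regularity of the grids.

\begin{lemma}
\label{lem:compact}
Let $1\le j\le r$, let $U$ be open, and let $f_n$ be defined at the nodes $t_k$, $k\ge1-j$, of $\mathbb{T}_n$. Suppose that $f_n^{\nabla^j}$ is bounded in $L^2_{\rm loc}(U)$, and that $f_n$ is uniformly bounded at the nodes in each compact subset of $U$. Then, along a subsequence and for some $f\in H^j_{\rm loc}(U)$,
$$
f_n^{\nabla^l}\to f^{(l)}\ \text{ on }U\quad(0\le l<j),\qquad
f_n^{\nabla^j}\rightharpoonup f^{(j)}\ \text{ in }L^2_{\rm loc}(U).
$$
If $f_n$ converges, no subsequence is needed.
\end{lemma}

\begin{proof}
Let $J\subset U$ be a compact interval of positive length, $\tau_n$ its first node, and $M_n=\max_{l<j}|f_n^{\nabla^l}(\tau_n)|$. For nodes $t,t'\in J$ and $l<j$,
\begin{equation}
\label{ftc}
f_n^{\nabla^l}(t)-f_n^{\nabla^l}(t')=\int_{t'}^tf_n^{\nabla^{l+1}}\,d\tau .
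\end{equation}
Suppose that $M_n$ is bounded. By the Cauchy--Schwarz inequality and descending induction on $l$, the functions $f_n^{\nabla^l}$, $l<j$, are uniformly bounded and uniformly $\frac12$-H\"older at the nodes of $J$. Along a subsequence they converge uniformly and $f_n^{\nabla^j}$ converges weakly. By \eqref{ftc}, each limit is the derivative of the preceding one.

If $M_n\to\infty$ along a subsequence, we apply this argument to $f_n/M_n$. The limit vanishes on $J$, but one of its derivatives of order less than $j$ is nonzero at the left endpoint. This is absurd, so $M_n$ is bounded. A diagonal argument now covers $U$.

If $0\in U$, the negative nodes remain to be treated. The first rule in \eqref{rules} and induction on $e$ give $f_n^{\nabla^l}(t_{-e})-f_n^{\nabla^l}(0)\to0$ for $l+e\le j-1$, as required.
\end{proof}

\begin{remark}
\label{rem:coercive}
Under the boundary conditions, $\max|y|\le C(1+\|y^{\nabla^r}\|_2)$ uniformly in $n$. So if $(R)$ holds, then $(P_n)$ has a minimizer. Moreover, by Lemma~\ref{lem:compact}, admissible functions $y_n$ with $\sup\mathcal{L}_n[y_n]<\infty$ have a subsequence converging to some $y\in H^r$ with $\mathbf{j}y(0)=\alpha$, $\mathbf{j}y(1)=\beta$.
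\end{remark}

\begin{remark}
\label{rem:embed}
Under $(Q)$, the integral of $G(t,y_n^{\rho^r})$ converges whenever $y_n\to y$. For $\Gamma$-convergence we may therefore take $G=0$. We can then regard $\mathcal{L}_n$ as a lower semicontinuous quadratic form on $C[0,1]$. For $y$ affine between consecutive nodes, we minimize over the values at the negative nodes, and for other $y$ we assign $+\infty$. By Lemma~\ref{lem:compact}, the values at the negative nodes tend to $y(0)$ along every sequence of bounded energy that converges uniformly to $y$ on $[0,1]$. Thus the notion of $\Gamma$-convergence is unchanged, and Theorem~\ref{thm:gamma} applies.
\end{remark}

\begin{lemma}
\label{lem:steer}
Let $J=[c,d]\subset[0,1]$ with $c<d$, and let $c_n\to c$, $d_n\to d$ be nonnegative nodes. Let $z\in H^r(J)$, $p_n\to\mathbf{j}z(c)$ and $q_n\to\mathbf{j}z(d)$. Let $w_n$ be step functions on $(c_n,d_n]$, constant between consecutive nodes, that converge weakly in $L^2$ to $z^{(r)}$, all functions being extended by zero. Then for large $n$ there are functions $z_n$, converging uniformly to $z$, with
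$$
\mathbf{j}z_n(c_n)=p_n,\qquad \mathbf{j}z_n(d_n)=q_n,\qquad \|z_n^{\nabla^r}-w_n\|_{L^2(c_n,d_n)}\to0 .
$$
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree less than $r$, solve $z_n^{\nabla^r}=w_n+P$ with $\mathbf{j}z_n(c_n)=p_n$. Integrating $r$ times as in \eqref{ftc}, we see that the affine maps $P\mapsto\mathbf{j}z_n(d_n)$ converge to
$$
P\mapsto\mathbf{j}z(d)+\Bigl(\int_c^d\frac{(d-t)^{s-l}}{(s-l)!}P(t)\,dt\Bigr)_{l=0}^{s}.
$$
This map is invertible, because only $P=0$ is orthogonal to all polynomials of degree less than $r$. Hence the value $q_n$ is attained at some $P_n\to0$. The same integrations give $z_n\to z$.
\end{proof}

We call $y\in H^r$ \emph{flat} at $x$ if $y'(x)=\dots=y^{(s)}(x)=0$. Suppose that $y'=0$ on a closed set $K$. By Rolle's theorem, $y$ is flat at every accumulation point of $K$. Also $y'=\dots=y^{(r)}=0$ almost everywhere on $K$. The next lemma is a one-dimensional variant of the cut-off argument used in spectral synthesis \cite{Hedberg}.

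\begin{lemma}
\label{lem:cut}
Let $y\in H^r$ and $y'=0$ on the closed set $K$. For $0<\ell<1$ there are a smooth $\chi_\ell:[0,1]\to[0,1]$ and a finite set $F_\ell$ of isolated points of $K$ such that:
\begin{enumerate}
\item $y$ is not flat at any point of $F_\ell$;
\item $\chi_\ell=0$ near $K\setminus F_\ell$, and $\chi_\ell=1$ near $F_\ell$ and at distance at least $\ell$ from $K$;
\item $\chi_\ell y'\to y'$ in $H^s$ as $\ell\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=y'$. The gaps of $K$ of length at least $\ell$ divide $K$ into finitely many clusters. Call a cluster \emph{rich} if it has at least $s$ points, or if $y$ is flat at one of its points. Let $F_\ell$ be the union of the other clusters. Choose $\chi_\ell$ equal to $0$ within distance $\ell/6$ of the convex hulls of the rich clusters, and equal to $1$ at distance at least $\ell/3$ from these hulls, with $|\chi_\ell^{(i)}|\le C\ell^{-i}$ for $i\le s$. Items 1 and 2 hold.

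Let $[p,q]$ be the hull of a rich cluster. The gaps inside it are shorter than $\ell$. So $v$ has at least $s$ zeros, counted with multiplicity, in $W=[p-\ell,p+s\ell]\cap[0,1]$. Each $v^{(l)}$ with $l<s$ therefore vanishes somewhere in $W$, and
$$
\|v^{(l)}\|_{L^2(W)}\le(r\ell)^{s-l}\|v^{(s)}\|_{L^2(W)} .
$$
The symmetric estimate holds at $q$. These intervals cover the support of $\chi_\ell'$. Their overlap is bounded in terms of $r$, since the clusters are $\ell$-separated. The ordinary Leibniz rule gives
$$
\|(1-\chi_\ell)v\|_{H^s}^2\le C\sum_{l=0}^s\int_{\{\operatorname{dist}(t,K)\le s\ell\}}|v^{(l)}|^2\,dt .
$$
The integrals tend to those over $K$, which are zero.
\end{proof}


\subsection{Fundamental lemmas on shifted nabla derivatives}
\label{sub:fl}

Under $(H)$, the operations $\rho$ and $\nabla$ commute up to the constant $a_1$ \cite{FT,MT}. The following is our substitute for that fact.

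\begin{lemma}
\label{lem:word}
Let the word $w$ contain $i$ letters $\nabla$. Suppose that, on $U$, we have $\nu_n^{\nabla^l}\to0$ for $1\le l\le i$ and $f_n^{\nabla^l}\to f^{(l)}$ for $0\le l\le i$. Then $f_n^w\to f^{(i)}$ on $U$.
\end{lemma}

\begin{proof}
Call $g^{\rho^e}$, $e\ge0$, a shift of $g$. We claim that $f^w$ is a shift of $f^{\nabla^i}$ plus a finite signed sum of products. Each product consists of one shift of some $f^{\nabla^l}$ with $l\le i$, and one or more shifts of functions $\nu^{\nabla^{l}}$ with $1\le l\le i$.

We argue by induction on the length of $w$. Appending $\rho$ preserves this form. Appending $\nabla$ gives the same form with $i+1$ in place of $i$. This follows from the product rule and the identity
$$
g^{\rho^e\nabla}=g^{\nabla\rho^e}\prod_{k=0}^{e-1}\bigl(1-\nu^{\nabla\rho^k}\bigr),
$$
which is a consequence of \eqref{rules}. The claim is proved. By the hypotheses, each of the products tends to zero on $U$.
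\end{proof}

The first part of the next lemma says that, where $\xi_n$ is bounded, the irregularity of the grid affects only one argument of $L$. The second is a converse: a single sequence of bounded energy forces the grids to be regular wherever its limit has nonzero slope.

\begin{lemma}
\label{lem:key}
Let $y_n\to y$ with $y_n^{\nabla^r}$ bounded in $L^2$, and let $U$ be open.
\begin{enumerate}
\item If $\xi_n$ is bounded in $L^2_{\rm loc}(U)$, then $\xi_n\rightharpoonup0$ there, $y_n^{\rho^{r-i}\nabla^i}\to y^{(i)}$ on $U$ for $i\le r-2$, and
$$
y_n^{\rho\nabla^{s}}-\bigl(y^{(s)}-\xi_ny'\bigr)\to0\quad\text{in }L^2_{\rm loc}(U).
$$
\item If $y_n^{\rho\nabla^s}$ is bounded in $L^2$ and $y'$ has no zero in $U$, then $\xi_n$ is bounded in $L^2_{\rm loc}(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}, $y\in H^r$ and $y_n^{\nabla^l}\to y^{(l)}$ for $l\le s$. Put $v_n=y_n^\nabla$ and $g_n=\nu_nv_n=y_n-y_n^\rho$. Then
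\begin{equation}
\label{g1}
y_n^{\rho\nabla^s}=y_n^{\nabla^s}-g_n^{\nabla^s},
\end{equation}
and, by \eqref{leibniz}, for $1\le l\le s$,
\begin{equation}
\label{g2}
g_n^{\nabla^l}=\nu_n^{\nabla^l}v_n+S_{n,l},\qquad
S_{n,l}=\sum_{|w|=l,\ w\ne\nabla^l}\nu_n^w\,v_n^{\nabla^{k(w)}} .
\end{equation}
Every word in $S_{n,l}$ has fewer than $l$ letters $\nabla$. Lemma~\ref{lem:word}, applied to $f_n=\nu_n$, therefore gives the following.

$(\ast)$ If $\nu_n^{\nabla^j}\to0$ on $U$ for all $j<l$, then $S_{n,l}\to0$. The convergence is on $U$ if $l<s$, and in $L^2_{\rm loc}(U)$ if $l=s$.

1. Apply Lemma~\ref{lem:compact} to $\nu_n\to0$ with $j=s$. It gives $\xi_n\rightharpoonup0$, and $\nu_n^{\nabla^l}\to0$ on $U$ for $l<s$. The assertion for $i\le r-2$ now follows from Lemma~\ref{lem:word}. The last assertion follows from \eqref{g1}, \eqref{g2} and $(\ast)$ with $l=s$, because $v_n\to y'$.

2. We have $g_n\to0$, and $g_n^{\nabla^s}$ is bounded in $L^2$ by \eqref{g1}. So $g_n^{\nabla^l}\to0$ for $l<s$, by Lemma~\ref{lem:compact}. On compact subsets of $U$, $|v_n|$ is eventually bounded away from zero. Starting from $\nu_n\to0$, formula \eqref{g2} and $(\ast)$ give successively $\nu_n^{\nabla^l}\to0$ on $U$ for $l=1,\dots,s-1$. Then \eqref{g2} and $(\ast)$ with $l=s$ bound $\xi_n$ in $L^2_{\rm loc}(U)$.
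\end{proof}

Under $(Q)$ with $G=0$, let $e_n[y_n]$ be the integrand of $\mathcal{L}_n[y_n]$, viewed as a step function. Let $e[y]$ be the integrand of $\mathcal{L}_\infty[y]$.

\begin{lemma}
\label{lem:energy}
Assume $(Q)$ with $G=0$, and let the grids have defect $(K,m)$. If $y_n\to y$ with $y_n^{\nabla^r}$ bounded in $L^2$, then for every $\phi\in C_c(\Omega)$,
\begin{multline*}
\int\phi\,e_n[y_n]\,dt=\int\phi\,e[y]\,dt+\int\phi\,\theta\,(y')^2dm\\
+\int\phi\,A_{rr}\bigl(y_n^{\nabla^r}-y^{(r)}-\gamma\,\xi_ny'\bigr)^2dt+o(1).
\end{multline*}
\end{lemma}

\begin{proof}
Put $w_n=y_n^{\nabla^r}-y^{(r)}$ and $\zeta_n=(0,\dots,0,-\xi_ny',w_n)$. By Lemma~\ref{lem:key}, the vector $(u_1,\dots,u_r)$ of arguments equals $(y',\dots,y^{(r)})+\zeta_n+o(1)$ in $L^2_{\rm loc}(\Omega)$. Since $A$ is uniformly continuous, we may replace $A(t_k)$ by $A(t)$. Since $\zeta_n\rightharpoonup0$, the mixed term tends to zero. Finally,
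$$
\langle A\zeta_n,\zeta_n\rangle=\theta\,(y')^2\xi_n^2+A_{rr}(w_n-\gamma\,\xi_ny')^2,
$$
and $\phi\,\theta\,(y')^2\in C_c(\Omega)$.
\end{proof}


\subsection{Continuum limits for higher-order problems}
\label{sub:lim}

Let $K^{\rm iso}$ denote the set of isolated points of $K$.

\begin{theorem}[continuum limit of problem \eqref{P}]
\label{thm:limit}
Let $L$ satisfy $(Q)$, and let the fine sequence $(\mathbb{T}_n)$ have defect $(K,m)$. Then $(\mathcal{L}_n)$ has a $\Gamma$-convergent subsequence. The limit of any such subsequence is
\begin{equation}
\label{F}
\mathcal{F}[y]=\mathcal{L}_\infty[y]+\int_\Omega\theta\,(y')^2dm
+\sum_{x\in K^{\rm iso}}Q_x\bigl(y''(x),\dots,y^{(r-1)}(x)\bigr)
\end{equation}
if $y\in H^r$ and $y'=0$ on $K$, and $\mathcal{F}[y]=+\infty$ otherwise. Here the $Q_x:\mathbb{R}^{r-2}\to[0,\infty]$ are quadratic forms. If $r=2$ or $K^{\rm iso}=\emptyset$, the last sum is absent and the whole sequence converges.
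\end{theorem}

\begin{proof}
By Remark~\ref{rem:embed} we take $G=0$, and we pass to a subsequence with $\Gamma$-limit $\mathcal{F}$. This is a lower semicontinuous quadratic form, unchanged when a constant is added to $y$. Let $\mathcal{F}_0$ be the functional in the statement without the last sum, and let $D=\{\mathcal{F}_0<\infty\}$.

\emph{Step 1: $\mathcal{F}\ge\mathcal{F}_0$.} Let $\mathcal{F}[y]<\infty$ and let $y_n$ be a recovery sequence. By $(Q)$, both $y_n^{\nabla^r}$ and $y_n^{\rho\nabla^s}$ are bounded in $L^2$. So $y\in H^r$, and $y'=0$ on $K$ by part 2 of Lemma~\ref{lem:key}. We have $e_n\ge0$, and $e[y]=0$ almost everywhere on $K$. Letting $\phi$ increase to the indicator of $\Omega$ in Lemma~\ref{lem:energy}, we obtain $\mathcal{F}[y]\ge\mathcal{F}_0[y]$.

\emph{Step 2: $\mathcal{F}[y]=\mathcal{F}_0[y]$ if $y\in H^r$ and $y'$ vanishes near $K$.} Cover the support of $y'$ by the interiors, relative to $[0,1]$, of finitely many disjoint compact intervals $J\subset\Omega$. On each $J$ apply Lemma~\ref{lem:steer} with $z=y$. Take for $c_n,d_n$ the first and last nodes in $J$, and for $p_n,q_n$ the jets of $y$ at the ends of $J$. Take
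$$
w_n(t_k)=\frac1{\nu_n(t_k)}\int_{t_{k-1}}^{t_k}y^{(r)}dt+(\gamma\,y'\xi_n)(t_k),
$$
which is allowed because $\xi_n\rightharpoonup0$ in $L^2(J)$. Between the intervals, glue in the constant values of $y$. We obtain $y_n\to y$ such that $e_n[y_n]=0$ outside the intervals and $y_n^{\nabla^r}-y^{(r)}-\gamma\xi_ny'\to0$ in $L^2$. Lemma~\ref{lem:energy}, with $\phi=1$ on the intervals, gives $\mathcal{L}_n[y_n]\to\mathcal{F}_0[y]$.

\emph{Step 3: splitting.} Let $y\in H^r$ vanish on a compact interval $J\subset\Omega\cap(0,1)$ of positive length. Write $y=y_-+y_+$, where $y_-$ vanishes to the right of $J$ and $y_+$ vanishes to the left, and both vanish on $J$. We claim that
\begin{equation}
\label{split}
\mathcal{F}[y]=\mathcal{F}[y_-]+\mathcal{F}[y_+].
\end{equation}
Suppose $\mathcal{F}[y]<\infty$ and take a recovery sequence. Its jets at the first and last nodes $c_n,d_n$ of $J$ tend to zero. Apply Lemma~\ref{lem:steer}, with $z=0$ and $w_n=0$, on the first and last thirds of $J$. This modifies the sequence so that it vanishes on the middle third and its $r$th derivative tends to zero in $L^2(c_n,d_n)$. The integrand outside $(c_n,d_n]$ is unchanged. The energy on $(c_n,d_n]$ tends to zero, by part 1 of Lemma~\ref{lem:key}.

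The modified sequence is a sum of two sequences, converging to $y_-$ and $y_+$, whose energies add. This proves ``$\ge$'' in \eqref{split}. The same inequality holds with $y_--y_+$ in place of $y$. If $\mathcal{F}[y_\pm]$ are both finite, the parallelogram law forces equality in both. Otherwise both sides of \eqref{split} are infinite.

\emph{Step 4: the remainder depends only on the jets on $K$.} By Step 1, $R=\mathcal{F}-\mathcal{F}_0$ is a quadratic form on $D$. For $y\in D$, take $\chi_\ell$ and $F_\ell$ from Lemma~\ref{lem:cut}, and define $y_\ell$ by $y_\ell(0)=y(0)$, $y_\ell'=\chi_\ell y'$. Then $y_\ell\to y$ in $H^r$. Using dominated convergence for the measure term, we get $\mathcal{F}_0[y_\ell]\to\mathcal{F}_0[y]$. Since $\mathcal{F}$ is lower semicontinuous,
\begin{equation}
\label{Rlsc}
R[y]\le\liminf_{\ell\to0}R[y_\ell].
\end{equation}
If $y$ is flat on $K$, then $F_\ell=\emptyset$, so $R[y]=0$ by Step 2 and \eqref{Rlsc}. By the triangle inequality for $\sqrt R$, the value $R[y]$ depends, for any $y\in D$, only on the vectors
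$$
z_x(y)=(y''(x),\dots,y^{(s)}(x)),\qquad x\in K^{\rm iso}.
$$
For $x\in K^{\rm iso}$ we may thus define $Q_x(z)=R[y]$, where $y\in D$ is flat on $K\setminus\{x\}$ and $z_x(y)=z$. If there is no such $y$, we put $Q_x(z)=+\infty$. This is a quadratic form.

\emph{Step 5: summation.} Let $y\in D$ and let $F\subset K^{\rm iso}$ be finite. Choose small open intervals $V_x\ni x$, $x\in F$, whose closures are disjoint and contain no other point of $K$. Multiply $y'$ by a smooth function equal to $1$ near $K$ and to $0$ near the boundary points of the $V_x$ relative to $[0,1]$. By Step 4, this does not change $R[y]$. Now use \eqref{split} at each of these boundary points, after subtracting a constant. Since $\mathcal{F}_0$ splits in the same way,
$$
R[y]=\sum_{x\in F}Q_x(z_x(y))+R[\tilde y],
$$
where $\tilde y'$ is zero on the $V_x$ and equals the modified $y'$ elsewhere.

It follows that $R[y]\ge\sum_{x\in K^{\rm iso}}Q_x(z_x(y))$. If $y$ is flat on $K\setminus F$, then $R[\tilde y]=0$. Applying this to $y_\ell$ and $F_\ell$ gives $R[y_\ell]=\sum_{x\in F_\ell}Q_x(z_x(y))$. So \eqref{Rlsc} yields the opposite inequality, and \eqref{F} is proved.

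If $r=2$ or $K^{\rm iso}=\emptyset$, every $\Gamma$-convergent subsequence has the limit $\mathcal{F}_0$, so the whole sequence converges.
\end{proof}

The functional $\mathcal{F}$ determines the defect. Indeed, $K$ is the set of common zeros of the derivatives $y'$ with $\mathcal{F}[y]<\infty$, and $m$ is found by testing with $y'\in C_c^\infty(\Omega)$.

We now restore the boundary conditions.

\begin{theorem}
\label{thm:bvp}
In the setting of Theorem~\ref{thm:limit}, suppose that $\mathcal{L}_n$ $\Gamma$-converges to $\mathcal{F}$ and that $0,1\notin K$. Then
$$
\min(P_n)\to\min\{\mathcal{F}[y]:\ y\in H^r,\ \mathbf{j}y(0)=\alpha,\ \mathbf{j}y(1)=\beta\}<\infty .
$$
Every sequence of minimizers has a subsequence converging to a minimizer of the limit problem.
\end{theorem}

\begin{proof}
The boundary conditions can be met by a smooth $y$ with $y'$ supported near $0$ and $1$. So the infimum on the right is finite. By Remark~\ref{rem:coercive} and the liminf inequality, it suffices to show that every admissible $y$ with $\mathcal{F}[y]<\infty$ has an admissible recovery sequence. For this we may take $G=0$.

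Let $y_n$ be any recovery sequence. Its jets at $0$ and $1$ tend to $\alpha$ and $\beta$. Apply Lemma~\ref{lem:steer} on intervals $[0,\delta]$ and $[1-\delta,1]$ contained in $\Omega$. We obtain $z_n\to0$, vanishing between these intervals, such that $z_n^{\nabla^r}\to0$ in $L^2$ and $y_n+z_n$ is admissible. Lemma~\ref{lem:energy} gives $\mathcal{L}_n[z_n]\to0$. Since $\sqrt{\mathcal{L}_n}$ is a seminorm, $y_n+z_n$ is a recovery sequence.
\end{proof}

Taking the first variation of \eqref{F} gives the limit equation.

\begin{corollary}[the limit Euler--Lagrange equation]
Assume $(Q)$ with $G_{u_0}$ continuous, and let the grids have defect $(\emptyset,m)$. Then every limit $y$ of minimizers of $(P_n)$ satisfies
$$
\sum_{i=0}^r(-1)^i\frac{d^i}{dt^i}L_{u_i}(t,y,\dots,y^{(r)})=2\frac{d}{dt}\bigl(\theta\,y'\,m\bigr)
$$
in the sense of distributions on $(0,1)$.
\end{corollary}

We can now say exactly when \eqref{P} approximates the classical problem.

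\begin{theorem}
\label{thm:classical}
For a fine sequence of grids, the following are equivalent.
\begin{enumerate}
\item $\int_0^1\bigl(\nu_n^{\nabla^{r-1}}\bigr)^2\,\nabla t\to0$.
\item For every $L$ satisfying $(R)$, the functionals $\mathcal{L}_n$ $\Gamma$-converge to $\mathcal{L}_\infty$, and $\min(P_n)\to\min(P_\infty)$ for all boundary data.
\item For one $L$ satisfying $(Q)$, the functionals $\mathcal{L}_n$ $\Gamma$-converge to $\mathcal{L}_\infty$.
\item $\min(P_n)\to\min(P_\infty)$ for one problem that satisfies $(Q)$ and whose classical minimizers have no critical point in $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $y_n\to y$ with $\mathcal{L}_n[y_n]$ bounded above. Then $y_n^{\nabla^r}\rightharpoonup y^{(r)}$. By Lemma~\ref{lem:key} with $U=[0,1]$, the arguments $u_0,\dots,u_{r-2}$ converge uniformly, and $u_{r-1}$ converges strongly in $L^2$, to the corresponding derivatives of $y$. Theorem~\ref{thm:ioffe}, applied to $L+C(1+|u_0|)$, gives the liminf inequality.

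Given $y\in H^r$, apply Lemma~\ref{lem:steer} on $[0,1]$, taking for $w_n$ the averages of $y^{(r)}$ over the steps. We get $y_n\to y$ with the same boundary jets as $y$ and with $y_n^{\nabla^r}\to y^{(r)}$ in $L^2$. The other arguments converge as before, so the bounds in $(R)$ give $\mathcal{L}_n[y_n]\to\mathcal{L}_\infty[y]$. The minima converge by Remark~\ref{rem:coercive}.

$2\Rightarrow3$ and $2\Rightarrow4$. Take $L=u_{r-1}^2+u_r^2$ and the boundary data of $y(t)=t$. This function is the unique classical minimizer.

$3\Rightarrow1$ and $4\Rightarrow1$. From any subsequence extract one with a defect $(K,m)$ and a $\Gamma$-limit $\mathcal{F}$. We claim that $\mathcal{F}[y]=\mathcal{L}_\infty[y]<\infty$ for some $y$ without critical points. Under 3, take $y(t)=t$. Under 4, let $y$ be a limit point of minimizers of $(P_n)$. Then $\mathcal{L}_\infty[y]\le\mathcal{F}[y]\le\min(P_\infty)$, so $y$ is a classical minimizer and the claim holds. By \eqref{F}, $K=\emptyset$ and $m=0$. Hence $\int_0^1\xi_n^2\,dt\to0$ along the extracted subsequence, and therefore along the whole sequence.
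\end{proof}

\begin{remark}
If $(H)$ holds at all nodes but the first, then $\nu^\nabla=1-a_1$ is constant. Thus $\xi=0$ for $r\ge3$, and $\xi=\int_0^1\nu^\nabla\nabla t=\nu(1)-\nu(0)$ for $r=2$. So fine sequences of the time scales considered in \cite{MT} satisfy item 1. Two other examples show what can happen without $(H)$.

Let the steps be alternately $h$ and $2h$. Then $\nu^\nabla$ equals $-1$ on a third of the interval and $1/2$ on the rest, up to $O(h)$. For $r=2$ the defect is $(\emptyset,\frac12dt)$, and $u_1^2+u_2^2$ becomes $\frac32(y')^2+(y'')^2$. For $r\ge3$, Lemma~\ref{lem:compact} shows that $K=[0,1]$. Under $(Q)$ we then have $\min(P_n)\to\infty$, unless the boundary data are those of a constant.

Let $r\ge3$, and let the steps be alternately $h\pm\delta h^{r-1}$ with $\delta>0$ fixed. By induction, $|\nu^{\nabla^l}|\sim2^l\delta h^{r-1-l}$ for $l\ge1$, with alternating signs. The defect is $(\emptyset,4^{r-1}\delta^2dt)$. So a perturbation of the uniform steps of size $h^{r-1}$ already changes the limit equation.
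\end{remark}

\begin{remark}
\label{rem:unshifted}
Suppose that the arguments of $L$ are replaced by the unshifted ones $y,y^\nabla,\dots,y^{\nabla^r}$, as is done in \cite{FMT} for delta derivatives. Then the proof of $1\Rightarrow2$ works for every fine sequence, with Lemma~\ref{lem:compact} in place of Lemma~\ref{lem:key}. The effects found here are thus due to the shifts in \eqref{P}.
\end{remark}


\subsection{Time scales with a prescribed limit}
\label{sub:real}

\begin{theorem}
\label{thm:real}
Let $L$ satisfy $(Q)$. Let $K\subset[0,1]$ be closed, and let $m$ be a nonnegative, locally finite Borel measure on $[0,1]\setminus K$. If $r\ge3$, let also $q_x\in[0,\infty]$ be given for $x\in K^{\rm iso}$. Then there is a fine sequence with defect $(K,m)$ along which $\mathcal{L}_n$ $\Gamma$-converges to \eqref{F}. For $r\ge3$, the sequence can be chosen almost uniform and with point terms $q_x\,y''(x)^2$, where $\infty\cdot0=0$. For $r=2$ and $r=3$, these functionals are all the $\Gamma$-limits along fine sequences.
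\end{theorem}

\begin{proof}
The last sentence follows from Theorem~\ref{thm:limit}, since every quadratic form on $\mathbb{R}$ is $qz^2$ with $q\in[0,\infty]$. For the rest, take $G=0$ and denote the target functional by $\mathcal{F}^{K,m,q}$. Let $\mathcal{C}$ be the set of $\Gamma$-limits along fine sequences, required to be almost uniform if $r\ge3$. It suffices to show that $\mathcal{F}^{K,m,q}\in\mathcal{C}$, because a subsequence then has a defect, and the limit determines it.

\emph{Step 1: $\mathcal{C}$ is closed under $\Gamma$-convergence.} There is a constant $C$ such that, on all grids with sufficiently small steps,
$$
\max|y^\nabla|^2\le C\bigl(\mathcal{L}[y]+\max_{t\ge0}|y(t)|^2\bigr).
$$
Otherwise we would obtain a fine sequence contradicting Lemma~\ref{lem:compact}. Add the continuous functional $\|y\|_\infty^2$ to the functionals of these grids and to the members of $\mathcal{C}$. They are then bounded below by a fixed positive multiple of $\|y\|_\infty^2+\operatorname{Lip}(y)^2$, which has compact sublevel sets. The claim follows from item 4 of Theorem~\ref{thm:gamma} by a diagonal argument.

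\emph{Step 2: finitely many atoms.} Let $K=\emptyset$, and let $m=\sum_jm_j\delta_{x_j}$ be a finite sum with distinct $x_j\in(0,1)$. Start from the uniform grid of step $h=1/n$, and lengthen one step next to $x_j$, so that $\nu(t_k)=h+d$. Near this step, $\xi$ vanishes except at $t_k,\dots,t_{k+s}$, and $\xi(t_{k+s})=(-1)^sd\,h^{-s}$. The contribution to $\int\xi^2dt$ is continuous in $d\ge0$, vanishes at $d=0$, and is at least $d^2h^{1-2s}$. So it equals $m_j$ for some
$$
0\le d_j\le\sqrt{m_j}\;h^{s-1/2}.
$$
Do this for each $j$, and rescale by the factor $(1+\sum_j d_j)^{-1}$, which tends to $1$. The resulting sequence is fine and has defect $(\emptyset,m)$. If $r\ge3$, then $d_j/h\to0$ and it is almost uniform. By Theorem~\ref{thm:limit}, $\mathcal{F}^{\emptyset,m,0}\in\mathcal{C}$.

\emph{Step 3: the general case.} We use Step 1 four times. Note that for the functionals involved, uniform convergence with bounded energy implies weak convergence in $H^r$, and hence convergence in $C^{r-1}$.

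(a) Every finite measure $m$ on $[0,1]$ is a weak limit of measures as in Step 2. The measure terms then converge along every $C^1$-convergent sequence of functions. Hence $\mathcal{F}^{\emptyset,m,0}\in\mathcal{C}$.

(b) Let $K$ and $m$ be finite. The functionals with measures $m+j\sum_{x\in K}\delta_x$ increase to $\mathcal{F}^{K,m,0}$ as $j\to\infty$. By item 3 of Theorem~\ref{thm:gamma}, this functional belongs to $\mathcal{C}$.

(c) Let $r\ge3$, and let $K$, $m$ and the $q_x$ be finite. For $x\in K$, add to $m$ the mass $q_x\theta(x)^{-1}\varepsilon^{-2}$ at one point $x_\varepsilon\in[0,1]$ with $|x_\varepsilon-x|=\varepsilon$. If $y_\varepsilon\to y$ in $C^2$ and $y_\varepsilon'(x)=0$, then $\varepsilon^{-2}y_\varepsilon'(x_\varepsilon)^2\to y''(x)^2$. Letting $\varepsilon\to0$, we get $\mathcal{F}^{K,m,q}\in\mathcal{C}$.

(d) In general, take increasing finite sets $K_j\subset K$ whose union is dense in $K$, and therefore contains $K^{\rm iso}$. Restrict $m$ to $\{\operatorname{dist}(t,K)\ge1/j\}$. If $r\ge3$, use the weights $\min\{q_x,j\}$ on $K_j\cap K^{\rm iso}$ and $0$ on the rest of $K_j$. The corresponding members of $\mathcal{C}$ increase to $\mathcal{F}^{K,m,q}$.
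\end{proof}

Each functional in Theorem~\ref{thm:real} was obtained as a $\Gamma$-limit of functionals $\mathcal{L}_\infty+\int\theta\,(y')^2dm_j$ with finite measures $m_j$. At higher orders, time scales produce further limits.

\begin{proposition}
\label{prop:exotic}
Let $r\ge5$ and $L=u_{r-1}^2+u_r^2$. There is a fine sequence with a $\Gamma$-limit $\mathcal{F}$ such that $\mathcal{F}[(t-\frac12)^2]=0$, while $\mathcal{F}[y]<\infty$ implies
$$
y'(\tfrac12)=y'''(\tfrac12)=0 .
$$
This $\mathcal{F}$ is not a $\Gamma$-limit of functionals $\mathcal{L}_\infty+\int(y')^2dm_j$ with measures $m_j\ge0$.
\end{proposition}

\begin{proof}
Define $\mathbb{S}=\{\tau_k:k\in\mathbb{Z}\}$ by $\tau_0=1/2$ and $\tau_{k-1}=\tau_k-1-1/\tau_k$, taking the positive solution $\tau_k$ for $k>0$. Then $\tau_{-1}=-5/2$, and the graininess of $\mathbb{S}$ is $\nu(\tau)=1+1/\tau\in[3/5,3]$. Take longer and longer pieces of $\mathbb{S}$, symmetric about $0$ up to a bounded error. Map them onto grids by $t=x_n+\varepsilon\tau$, where $\varepsilon=\varepsilon_n\to0$ and $x_n\to1/2$. Pass to a subsequence with a $\Gamma$-limit $\mathcal{F}$.

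If $y_n^\nabla=t-x_n$, then $y_n^{\nabla^3}=0$, and $\nu_ny_n^\nabla=\varepsilon(t-x_n)+\varepsilon^2$ is affine. By \eqref{g1}, $\mathcal{L}_n[y_n]=0$. Hence $\mathcal{F}[(t-\frac12)^2]=0$.

On $\mathbb{S}$, let $\Lambda$ be a nabla antiderivative of $1/\tau$, and put $B=\frac12(\tau^2+\tau+\Lambda)$. Since $(\tau^2)^\nabla=2\tau-\nu$, we have $B^\nabla=\tau$. We claim that $\nu^{\nabla^s}$ and $(\nu B)^{\nabla^s}$ are linearly independent. For constants $p,q$,
$$
\nu\,(p+qB)=p+qB+\frac q2(\tau+1)+Z,\qquad Z=\frac{p+q\Lambda/2}{\tau}.
$$
If $\nabla^s$ annihilates the left-hand side, then $Z^{\nabla^s}=0$. A nonzero function with this property is constant or unbounded as $\tau\to+\infty$, as one sees by integrating its last nonzero derivative. But $Z\to0$, because $\Lambda=O(\log\tau)$. So $Z=0$, and $p=q=0$. This proves the claim. The two functions are therefore independent already on some finite part of $\mathbb{S}$.

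Now let $y_n\to y$ with bounded energy, and put $V_n(\tau)=y_n^\nabla(x_n+\varepsilon\tau)$. By \eqref{g1}, $(\nu_ny_n^\nabla)^{\nabla^s}$ is bounded in $L^2$. The steps are at least $3\varepsilon/5$, so its values are $O(\varepsilon^{-1/2})$. Since $s\ge4$, rescaling gives
$$
(\nu V_n)^{\nabla^s}=O(\varepsilon^{s-3/2})=o(\varepsilon^2).
$$
By Lemma~\ref{lem:compact}, $y_n^{\nabla^l}\to y^{(l)}$ for $l\le4$. In particular $V_n^{\nabla^3}=O(\varepsilon^3)$. On each fixed finite part of $\mathbb{S}$ we thus have
$$
V_n=p_n+b_n\tau+q_nB+O(\varepsilon^3),\qquad
p_n\to y'(\tfrac12),\quad \varepsilon^{-2}q_n\to y'''(\tfrac12),
$$
with constants $b_n=O(\varepsilon)$. Since $\nu\tau=\tau+1$, it follows that $p_n\nu^{\nabla^s}+q_n(\nu B)^{\nabla^s}=o(\varepsilon^2)$ there. By independence, $p_n$ and $q_n$ are $o(\varepsilon^2)$. This gives the two constraints.

Finally, the domain of a $\Gamma$-limit of functionals $\mathcal{L}_\infty+\int(y')^2dm_j$ is preserved when $y'$ is multiplied by $t-\frac12$. Indeed, the same operation applied to a recovery sequence keeps its energy bounded. The domain of $\mathcal{F}$ lacks this property, since it contains $(t-\frac12)^2$ but not $(t-\frac12)^3$.
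\end{proof}

We end with a consequence for the minimizers of a single problem. The function $f$ below may be, for instance, the Cantor function.

\begin{corollary}
\label{cor:monotone}
Let $L$ satisfy $(Q)$ with $G=0$, and take the rest-to-rest data $\alpha=(0,0,\dots,0)$ and $\beta=(1,0,\dots,0)$. Let $f$ be continuous and nondecreasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. Then there is a fine sequence of grids, almost uniform if $r\ge3$, along which the unique minimizers of $(P_n)$ converge uniformly to $f$.
\end{corollary}

\begin{proof}
The minimizers are unique because $\mathcal{L}_n$ is positive definite on functions with zero jet at $0$.

Fix $M\in\mathbb{N}$ and choose $0=x_0<\dots<x_M=1$ with $f(x_j)=j/M$. For small $\ell$, let $I_j\ni x_j$ be open subintervals of $[0,1]$ of lengths $\ell_j=\ell\,A_{rr}(x_j)^{1/(2r-1)}$. Put $K=[0,1]\setminus\bigcup_jI_j$ and $m=0$. Then $0,1\notin K$, and $K$ has no isolated points. The admissible functions of finite energy for the limit problem are those that are constant on the components of $K$ and have $y'\in H_0^{s}(I_j)$ for each $j$.

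Let $C_j$ be the least energy on $I_j$ of such a function with increment $1$ across $I_j$. Rescale $I_j$ to the unit interval, and let $Y$ be the rescaled function. By Poincar\'e's inequality, the energy is
$$
\ell_j^{1-2r}\bigl(A_{rr}(x_j)+o(1)\bigr)\|Y^{(r)}\|_2^2\quad\text{as }\ell\to0,
$$
uniformly in $Y$. Hence $\ell^{2r-1}C_j\to c_r$ for every $j$, where $c_r>0$ is the minimum of $\|Y^{(r)}\|_2^2$ over the rescaled functions. For small $\ell$, the function realizing $C_j$ has total variation at most $\|Y^{(r)}\|_2\le2\sqrt{c_r}$.

The increments $p_j$ across $I_j$ of the unique minimizer $y$ of the limit problem minimize $\sum_j C_jp_j^2$ subject to $\sum_j p_j=1$. So $p_j\to1/(M+1)$ as $\ell\to0$. For small $\ell$, on $[x_j,x_{j+1}]$ both $y$ and $f$ are therefore within $C/M$ of $(j+1)/(M+1)$, where $C$ depends only on $r$. Thus $\|y-f\|_\infty\le2C/M$.

By Theorems~\ref{thm:real} and~\ref{thm:bvp}, there is a grid with $\max\nu<1/M$ whose minimizer is within $1/M$ of $y$. If $r\ge3$, we may also require $\max\nu/\min\nu<1+1/M$. Letting $M\to\infty$ gives the required sequence.
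\end{proof}


\end{document}
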